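# Exact Bounds for Nesting and Sampling in Convex Multistage Stochastic Programming

Claude

*Autonomous unpublished manuscript*

**Contents.** 1 Introduction · 2 Problem setting. Preliminaries · 3 The example · 4 Policies of bounded depth · 5 Sampling · 6 Optimal stopping · 7 Conclusions

## Abstract

Constraint aggregation and related methods for multistage stochastic programs build policies from scenario data by nested conditional expectations. For convex problems with finitely many scenarios and a solution of norm at most $R$, it is shown that $k$ levels of nesting can reduce the violation of nonanticipativity to $R/(2k+2)$ and, in the worst case over horizons and filtrations, no further. The same example determines how many scenarios are needed to estimate the optimal value when the cost is convex, $L$-Lipschitz and normalized, and there are no scenario constraints. For a fixed accuracy $\varepsilon<LR/4$ such that $LR/(4\varepsilon)$ is not an integer, this number has exact order $T^{\lfloor LR/(4\varepsilon)\rfloor}$ as the horizon $T$ grows. For optimal stopping with rewards in $[0,1]$, by contrast, $k$ levels of nesting give an error of at most $2^{-k}$.

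**Key Words:** Stochastic programming, aggregation, nonanticipativity, lower bounds, sample complexity, optimal stopping.

## 1 Introduction

A multistage stochastic program splits into deterministic scenario problems once its nonanticipativity constraints are removed. Decomposition methods restore these constraints gradually, alternating scenario calculations with conditional expectations. Kryazhimskii and Ruszczyński [7, §7], extending [5], do this with one aggregate constraint per iteration. Their proof shows that after $k$ iterations the violation of nonanticipativity is $O(k^{-1/2})$, with a constant that depends only on the radius of the feasible set.

We ask how far such a result can be improved. One could keep more aggregates, add proximal terms, or take conditional expectations of arbitrarily many nonlinear functions of the iterates. In all these variants the $k$th iterate involves $k$ nested conditional expectations, and we show that this fact alone limits the accuracy. Let $R$ bound the $\mathcal L^2$ norm of a solution. We prove three results, all for finite scenario sets of arbitrary size.

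1. The smallest violation that $k$ levels of nesting can guarantee, over all horizons and filtrations, is exactly $R/(2k+2)$ (Theorem 4.1). The lower bound applies even to formulas designed for the given problem. It uses a filtration with signals that do not enter the costs or constraints.

2. For convex $L$-Lipschitz costs bounded by $LR$ at the origin, without scenario constraints, estimating the optimal value to a fixed accuracy $\varepsilon$ takes
$$\Theta\big(T^{\lfloor LR/(4\varepsilon)\rfloor}\big)$$
scenarios as $T\to\infty$, provided that $LR/(4\varepsilon)>1$ is not an integer (Theorem 5.1). The lower bound covers all randomized adaptive algorithms, even with one scalar decision per stage.

3. For optimal stopping with rewards in $[0,1]$, the error after $k$ levels is at most $2^{-k}$ for every horizon (Theorem 6.1). Thus the slow decay in the first result is not caused by nesting alone.

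The hierarchy of nested conditional expectations is due to Hoover and Keisler [6], who showed that it does not collapse. Chen and Goldberg [3] obtained an error $O(1/k)$ with $k$ levels for optimal stopping. For general convex programs, the classical sampling estimates [12, 8] are upper bounds exponential in $T$. Zhang and Jaillet [13] and Cetin, Chen and Goldberg [1] reach a fixed accuracy per stage with a number of samples linear in $T$. The former treat costs that couple consecutive stages, and the latter sparse packing problems. With bounded data per stage, $L$ and $R$ are of order $\sqrt T$, so this is the regime of our second result. It shows that some such structural assumption is necessary, and gives the exact exponent in its absence.

Section 2 contains the definitions and a known estimate for a splitting method. The example behind both lower bounds is built in section 3. Sections 4, 5 and 6 prove the three results.

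We use $|\cdot|$ for the Euclidean norm and for cardinality, and $\langle\cdot,\cdot\rangle$ for the Euclidean scalar product. For random vectors, $\langle x,y\rangle_{\mathcal X}=\mathbb E\langle x,y\rangle$ and $\|x\|^2=\mathbb E|x|^2$. We write $[N]=\{1,\dots,N\}$.

## 2 Problem setting. Preliminaries

Let $\Omega$ be a finite set of scenarios with positive probabilities, let $\mathcal F_1\subset\dots\subset\mathcal F_T$ be a filtration, and let $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. A *policy* is a random vector $x=(x_1,\dots,x_T)$ with values in $\mathbb R^n=\mathbb R^{n_1}\times\dots\times\mathbb R^{n_T}$. On the space $\mathcal X$ of policies, the operator
$$Ax=(x_1-\mathbb E_1x_1,\dots,x_T-\mathbb E_Tx_T)$$
is an orthogonal projection. A policy is *nonanticipative* if $Ax=0$. As in [7], we consider the problem
$$\min\ f(x)=\mathbb E\,\varphi(x(\omega),\omega),\qquad Ax=0,\qquad x\in X,\tag{2.1}$$
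where $X=\{x: x(\omega)\in G(\omega)\text{ for all }\omega\}$. The functions $\varphi(\cdot,\omega)$ are finite and convex, and the sets $G(\omega)$ are closed and convex. We assume that (2.1) has a solution $x^*$ with $\|x^*\|\le R$, and put $f^*=f(x^*)$.

Let $\mathcal H_0$ be the $\sigma$-field generated by the *data* $\omega\mapsto(\varphi(\cdot,\omega),G(\omega))$. Let $\mathcal H_{k+1}$ be generated by $\mathcal H_k$ and all variables $\mathbb E_tZ$, where $Z$ is $\mathcal H_k$-measurable and $1\le t\le T$. An $\mathcal H_k$-measurable random vector is said to have *depth $k$*. There is no limit on the number of conditional expectations at each level, on the functions applied between levels, or on the constants used.

**Remark 2.1.** The method of [7] may be started at a minimizer $x^0$ of $f$ on $X$. It takes $x^{k+1}$ on the segment joining $x^k$ to a solution $u^k$ of
$$\min f(u),\qquad \langle Ax^k,u\rangle_{\mathcal X}=0,\qquad u\in X.$$
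If $x^k$ has depth $k$, then $Ax^k$ has depth $k+1$, and by Jensen's inequality $\mathbb E[u^k\mid\mathcal H_{k+1}]$ is also a solution. For strictly convex $\varphi$ it follows that $x^k$ has depth $k$ for all $k$. The argument is unchanged by any number of aggregates with weights of depth $k+1$, by proximal terms centered at earlier iterates, or by other stepsizes. The iterates of progressive hedging [11], started at zero, likewise have depth $k$ after $k$ averaging steps.

For the upper bounds we use the Peaceman–Rachford method [9], an over-relaxed form of progressive hedging. Fix $\gamma>0$, put $z^0=0$, and define
$$x^j=\arg\min_{x\in X}\Big[f(x)+\frac{\|x-z^j\|^2}{2\gamma}\Big],\qquad g^j=\frac{z^j-x^j}{\gamma},\qquad w^j=2x^j-z^j,\tag{2.2}$$
$$z^{j+1}=w^j-2Aw^j.\tag{2.3}$$
The minimization splits over scenarios. Let $\bar x^k=(x^0+\dots+x^k)/(k+1)$. The following estimate is standard (see [4]).

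**Lemma 2.1.** *If $Ay=y$, then*
$$\sum_{j=0}^k\big(f(x^j)-f^*+\langle y,x^j\rangle_{\mathcal X}\big)\le\frac{\|x^*-\gamma y\|^2-\|z^{k+1}-x^*+\gamma y\|^2}{4\gamma}.\tag{2.4}$$
*In particular, for $L>0$ and $\gamma=R/L$,*
$$f(\bar x^k)-f^*+L\|A\bar x^k\|\le\frac{LR}{2k+2}.\tag{2.5}$$
*Both statements hold for any closed convex set $X\subset\mathcal X$ in (2.1).*

**Proof.** The optimality condition in (2.2) gives $f(x^j)-f^*\le\langle g^j,x^j-x^*\rangle_{\mathcal X}$. Put $a=x^j-x^*$ and $b=\gamma(g^j+y)$. Since $y\perp x^*$, the $j$th term on the left of (2.4) is at most
$$\langle a,b\rangle_{\mathcal X}/\gamma=\big(\|a+b\|^2-\|a-b\|^2\big)/(4\gamma).$$
Here $a+b=z^j-x^*+\gamma y$, and the isometry $I-2A$ maps $a-b=w^j-x^*-\gamma y$ to $z^{j+1}-x^*+\gamma y$. Summation gives (2.4). For (2.5), use the convexity of $f$ and take $y=LA\bar x^k/\|A\bar x^k\|$, or $y=0$ if $A\bar x^k=0$. □

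## 3 The example

We construct a sequence of random words $s_0,s_1,\dots,s_p$, of which only the last enters the data. Each word governs which letters of the next word are announced early, but has no effect on the law of that word. Hiding information in the timing of other information goes back to the examples of [6]. To obtain a quantitative bound, we pass each word through a code, so that changing a single letter changes about half of the next timetable.

The code is a random coset code of the kind used by Ozarow and Wyner [10].

**Lemma 3.1.** *For every $\delta\in(0,1/8)$ there are $\beta>0$ and $M_0$ with the following property. If $M\ge M_0$ and $\log_2|\Sigma|\le\delta^2M/2$, then there are nonempty families $\mathcal C(s)$, $s\in\Sigma$, of subsets of $[M]$, each with the same number of members, such that*

(i) *$(1/2-\delta)M\le|S|\le(1/2+\delta)M$ for all $S\in\mathcal C(s)$;*

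(ii) *$|S\setminus S'|\ge(1/4-3\delta/2)M$ for $S\in\mathcal C(s)$, $S'\in\mathcal C(s')$, $s\ne s'$;*

(iii) *if $S$ is uniform on $\mathcal C(s)$, then any $\lfloor\beta M\rfloor$ of the events $\{i\in S\}$ are independent and have probability $1/2$.*

**Proof.** Identify subsets of $[M]$ with vectors in $\mathbb F_2^M$, and put $r=\lfloor\delta^2M\rfloor$. Choose vectors $c_s$, $s\in\Sigma$, and an $r\times M$ matrix $\Gamma$ independently and uniformly. Let
$$\mathcal C(s)=\{c_s+\theta\Gamma:\theta\in\mathbb F_2^r\}.$$

Each vector $c_s+\theta\Gamma$ or $c_s+c_{s'}+\theta\Gamma$, $s\ne s'$, is uniformly distributed, and there are at most $|\Sigma|^22^r\le 2^{2\delta^2M}$ of them. By Hoeffding's inequality, all have weight within $\delta M$ of $M/2$, except with probability at most $2(2/e)^{2\delta^2M}$. This gives (i). It also gives (ii), because $2|S\setminus S'|=|S\triangle S'|+|S|-|S'|$.

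Let $\beta\in(0,1/2)$ have binary entropy $\delta^2/2$. There are at most $2^{\delta^2M/2}$ nonempty sets of at most $\beta M$ columns of $\Gamma$, and each sums to zero with probability $2^{-r}$. So any $\lfloor\beta M\rfloor$ columns are linearly independent, except with probability at most $2^{1-\delta^2M/2}$. This gives (iii). For large $M$ the two exceptional probabilities add up to less than one. □

Fix an integer $p\ge1$ and $\delta\in(0,1/8)$. Put
$$N=\lceil4p/\delta\rceil,\qquad\kappa=\lceil2\delta^{-2}\log_2N\rceil,\qquad M_\ell=\kappa^{\ell-1}M\quad(\ell=1,\dots,p),$$
where $M\ge\max(M_0,\kappa)$ is an integer. Let $\Sigma_0=[N]$ and $\Sigma_\ell=[N]^{M_\ell}$. Lemma 3.1 provides families $\mathcal C_\ell(s)$, $s\in\Sigma_{\ell-1}$, of subsets of $[M_\ell]$.

There is one scalar decision at every stage. Stage 1 reveals $s_0\in\Sigma_0$, whose law will be specified later. Then come blocks $\ell=1,\dots,p$, each organized as follows.

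* The first stage reveals a *pattern* $S_\ell$, uniform on $\mathcal C_\ell(s_{\ell-1})$.
* Then come *slots* $i=1,\dots,M_\ell$ of $N+1$ stages each. The first stage of a slot reveals a letter $a_{\ell i}$ and the last reveals a letter $b_{\ell i}$, both uniform on $[N]$. The decisions at the first $N$ stages of the slot form a vector $x_{\ell i}\in\mathbb R^N$.
* The word $s_\ell\in\Sigma_\ell$ has letters $s_\ell(i)=a_{\ell i}$ for $i\in S_\ell$, and $s_\ell(i)=b_{\ell i}$ otherwise.

Formally, at stage $t$ there is a draw $\eta_t$, uniform on a finite set $I_t$. It is the initial word, the index of a pattern in its family, or a letter; where nothing random is revealed, $I_t$ is a singleton. We require that $\eta_t$ be $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$.

The construction takes at most $C_0M$ stages, with $C_0$ depending only on $p$ and $\delta$. For every sufficiently large $T$ we can therefore take
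$$M=\lfloor T/C_0\rfloor\tag{3.1}$$
and append idle stages.

A *record* is any sequence $\sigma=(s_0,S_1,s_1,\dots,S_p,s_p)$ with $s_\ell\in\Sigma_\ell$ and $S_\ell\in\mathcal C_\ell(s_{\ell-1})$. We write $\sigma(\omega)$ for the record of scenario $\omega$. Let $e_1,\dots,e_N$ be the unit vectors of $\mathbb R^N$ and $\bar e$ their average. Define $u(\sigma),v(\sigma)\in\mathbb R^T$ by
$$u_{\ell i}(\sigma)=\frac{\mathbf 1[i\in S_\ell]}{\sqrt{M_\ell}}\,e_{s_\ell(i)},\qquad v_{\ell i}(\sigma)=\frac{\mathbf 1[i\notin S_\ell]}{\sqrt{M_\ell}}\,\big(e_{s_\ell(i)}-\bar e\big),$$
with all other coordinates zero. Finally, put $\rho^2=p(1/2+\delta)$ and $\alpha=1/4-2\delta$, so that
$$\frac{\alpha}{\rho^2}=\frac{1-8\delta}{1+2\delta}\cdot\frac1{2p}.\tag{3.2}$$

**Lemma 3.2.**

(i) *For every record, $|u(\sigma)|\le\rho$ and $|v(\sigma)|\le\rho$.*

(ii) *The policies $u=u(\sigma(\omega))$ and $v=v(\sigma(\omega))$ satisfy $Au=0$ and $Av=v$.*

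(iii) *If records $\sigma$ and $\sigma'$ have the same last word, then*
$$\langle u(\sigma),v(\sigma')\rangle\ge\Big(\frac14-\frac{3\delta}2\Big)\mathbf 1[s_0\ne s_0']-\frac\delta4.\tag{3.3}$$

**Proof.** Assertion (i) follows from Lemma 3.1(i). At the first $N$ stages of slot $(\ell,i)$, the pattern $S_\ell$ and the letter $a_{\ell i}$ are known, while $b_{\ell i}$ is conditionally uniform. This gives (ii).

For (iii), write
$$\langle u(\sigma),v(\sigma')\rangle=\sum_{\ell=1}^p\frac1{M_\ell}\sum_{i\in S_\ell\setminus S'_\ell}\Big(\mathbf 1[s_\ell(i)=s'_\ell(i)]-\frac1N\Big).$$
The terms $-1/N$ contribute at least $-p/N\ge-\delta/4$. If $s_0\ne s_0'$, take the least $\ell$ with $s_\ell=s_\ell'$. All indicators in block $\ell$ equal one. Since $s_{\ell-1}\ne s'_{\ell-1}$, Lemma 3.1(ii) shows that there are at least $(1/4-3\delta/2)M_\ell$ of them. □

The essential point is that the right side of (3.3) does not decay with $p$.

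## 4 Policies of bounded depth

The iterates of [7] lie in $X$ and satisfy $f(x^k)\le f^*$, so their quality is measured by $\|Ax^k\|$. The next theorem gives the best possible guarantee of this form.

**Theorem 4.1.** *Let $k\ge0$ and $R>0$.*

(i) *Every problem (2.1) with a solution of norm at most $R$ has a policy $x\in X$ of depth $k$ such that*
$$f(x)\le f^*,\qquad\|Ax\|\le\frac R{2k+2}.$$

(ii) *For every $\vartheta<1$ and every sufficiently large $T$, there is a feasible problem (2.1) in which every policy $x\in X$ of depth $k$ satisfies*
$$\|Ax\|\ge\frac{\vartheta R}{2k+2}.$$
*Its decisions are scalar, its sets $G(\omega)$ are polytopes in the ball of radius $R$ about the origin, and one may take $\varphi=0$ or $\varphi(x,\omega)=|x|^2$.*

**Proof.** (i) Let $X_0=\{x\in X:f(x)\le f^*\}$. The data are constant on the atoms of $\mathcal H_j$, so $\mathbb E[\,\cdot\mid\mathcal H_j]$ maps $X_0$ into itself. It also does not increase the distance to a point of depth $j$. By uniqueness, the projection of such a point onto $X_0$ has depth $j$.

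Apply (2.2)–(2.3) to the set $X_0$ and the zero objective. By induction, $z^j$ and $x^j$ have depth $j$. Hence $\bar x^k\in X_0$ has depth $k$, and (2.5) gives the required bound.

(ii) Take the example with $p=k+1$, with $s_0$ uniform on $[N]$, and with $\Omega=I_1\times\dots\times I_T$ carrying its natural filtration. By scaling we may assume $R=\rho$. Put
$$G(\omega)=\operatorname{conv}\{u(\sigma):\ \sigma\text{ is a record with last word }s_p(\omega)\}.$$
By Lemma 3.2 these sets lie in the ball of radius $R$, and $u$ is feasible in (2.1).

Let $\mathcal G_\ell$ be generated by $s_\ell,S_{\ell+1},s_{\ell+1},\dots,S_p,s_p$. We need two facts for $1\le\ell\le p$.

First, $\mathcal G_\ell$ is independent of everything revealed before block $\ell$. Indeed, $s_\ell$ is uniform given that history, and the later patterns and words depend on the past only through $s_\ell$.

Second, if $Z$ is $\mathcal G_\ell$-measurable, then $\mathbb E_tZ$ is $\mathcal G_{\ell-1}$-measurable. If $t$ precedes block $\ell$, then $\mathbb E_tZ$ is constant by the first fact. Otherwise, consider the conditional law of $(S_\ell,s_\ell,\dots,S_p,s_p)$ given $\mathcal F_t$. The patterns and letters of this sequence that have been announced are fixed. The others are generated by rules that involve only the announced ones. Which entries have been announced depends only on $t$ and $S_\ell,\dots,S_p$. Thus the conditional law is a function of $(S_\ell,s_\ell,\dots,S_p,s_p)$, as required.

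Since $\mathcal H_0\subset\mathcal G_p$, the second fact gives $\mathcal H_k\subset\mathcal G_1$. By the first, $\mathcal G_1$ is independent of $s_0$.

Now let $x\in X$ have depth $k$. Both $x$ and $s_p$ are constant on the atoms of $\mathcal G_1$. Therefore
$$x(\omega)=\sum_\sigma\lambda_\sigma(\omega)u(\sigma),$$
with $\mathcal G_1$-measurable convex weights supported on records ending in $s_p(\omega)$. Conditionally on $\mathcal G_1$, the initial word of any given record differs from $s_0(\omega)$ with probability $1-1/N$. So (3.3) yields
$$\langle x,v\rangle_{\mathcal X}\ge\Big(\frac14-\frac{3\delta}2\Big)\Big(1-\frac1N\Big)-\frac\delta4\ge\alpha.$$
On the other hand, $\langle x,v\rangle_{\mathcal X}=\langle Ax,v\rangle_{\mathcal X}\le\rho\|Ax\|$. Hence $\|Ax\|\ge R\alpha/\rho^2$, and (3.2) with a small $\delta$ completes the proof. □

**Remark 4.1.** By Remark 2.1, no choice of aggregates, proximal terms or stepsizes of the kind described there improves the worst-case residual in [7, Thm. 7.1] beyond $R/(2k+2)$. This is so even for a strongly convex objective. The interior point condition of [7, Lemma 7.1] does not help either: adding a ball of radius $\epsilon$ to each $G(\omega)$ enforces it, and changes $R$ and the lower bound by at most $\epsilon$.

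**Remark 4.2.** The construction in (i) uses $f^*$. Without knowing $f^*$, the method (2.2)–(2.3) attains the same constant at depth $k$ in the form (2.5).

## 5 Sampling

Depth is a restriction only when the data do not identify the scenario. We now let the algorithm see entire scenarios and use them in any way, and count how many it needs.

Let $\mathcal P(T,L,R)$ be the class of $T$-stage problems (2.1), of any dimension, such that

* $G(\omega)=\mathbb R^n$ for all $\omega$;
* each $\varphi(\cdot,\omega)$ is convex and $L$-Lipschitz, with $|\varphi(0,\omega)|\le LR$;
* some solution has norm at most $R$.

An algorithm is given $L$, $R$, the dimensions and the filtered probability space. It chooses scenarios $\omega$ adaptively, possibly at random, and for each receives the whole function $\varphi(\cdot,\omega)$. Let $Q(T,\varepsilon)$ be the least $q$ such that some algorithm using at most $q$ scenarios estimates $f^*$ within $\varepsilon$, with probability at least $2/3$, on every problem of the class.

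A *$t$-copy* of $\omega$ is a scenario drawn from the conditional distribution on the atom of $\mathcal F_t$ that contains $\omega$.

**Theorem 5.1.** *Let $k$ be an integer. The following hold with positive constants $c$, $C$, $T_0$ depending only on $k$ and $LR/\varepsilon$.*

(i) *If $k\ge1$ and $\varepsilon<LR/(4k)$, then $Q(T,\varepsilon)\ge cT^k$ for $T\ge T_0$. This holds already for scalar decisions, polyhedral costs and independent uniform observations.*

(ii) *If $k\ge0$ and $\varepsilon>LR/(4k+4)$, then $Q(T,\varepsilon)\le CT^k$. The algorithm uses the probability space only to draw scenarios and $t$-copies.*

*Consequently, if $LR/(4\varepsilon)>1$ is fixed and is not an integer, then*
$$Q(T,\varepsilon)=\Theta\big(T^{\lfloor LR/(4\varepsilon)\rfloor}\big)\qquad\text{as }T\to\infty.$$

In particular, no bound polynomial in $T$, $n$ and $LR/\varepsilon$ is possible.

### The lower bound

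Take the example with $p=k$ and a deterministic initial word $s_0\in\{1,2\}$. For $\xi\in\Sigma_p$, let $V(\xi)$ be the set of vectors $v(\sigma)$ over all records with initial word $2$ and last word $\xi$. Define
$$\varphi(x,\omega)=\max\Big\{0,\ \max_{y\in V(s_p(\omega))}\big(\alpha-\langle y,x\rangle\big)\Big\}.\tag{5.1}$$
This function is $\rho$-Lipschitz in $x$, and $\varphi(0,\omega)=\alpha\le\rho^2$.

If $s_0=1$, the nonanticipative policy $u$ has zero cost by (3.3), so $f^*=0$. If $s_0=2$, every nonanticipative $x$ satisfies $f(x)\ge\alpha-\langle v,x\rangle_{\mathcal X}=\alpha$, so $x=0$ is optimal and $f^*=\alpha$. Both problems belong to $\mathcal P(T,\rho,\rho)$.

Next we conceal the draws behind meaningless labels. Let $\Lambda_t=I_t\times[K]$, where $K$ is large, and give $\Omega=\Lambda_1\times\dots\times\Lambda_T$ the uniform distribution and the natural filtration. A *node* is a prefix $(\omega_1,\dots,\omega_t)$. To each prefix $(\omega_1,\dots,\omega_{t-1})$ attach a permutation $\pi$ of $\Lambda_t$, and let $\eta_t(\omega)$ be the first component of $\pi(\omega_t)$.

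For every choice of permutations, $\eta_t$ is uniform, $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$. So the two optimal values are still $0$ and $\alpha$.

We choose the permutations independently and uniformly. We compare this with the *ideal experiment*, in which every node of length $t$ carries its own independent uniform draw $\eta_t$. Let $d=\lfloor\beta M\rfloor$.

**Lemma 5.1.** *Fix fewer than $(d+2)^p$ scenarios. In the ideal experiment, the joint law of their last words does not depend on $s_0$.*

**Proof.** An *$\ell$-node* is a node ending at the last stage of block $\ell$, and a $0$-node is one ending at stage 1. Call an $\ell$-node *light* if fewer than $(d+2)^{p-\ell}$ of the fixed scenarios pass through it, and *heavy* otherwise.

We prove by downward induction on $\ell$ that the joint law of the last words of the fixed scenarios through a light $\ell$-node does not depend on the word $s_\ell$ at that node. This suffices, since all $0$-nodes are light and their subtrees are independent.

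For $\ell=p$ there are no such scenarios. Suppose the claim holds for $\ell$, and consider a light $(\ell-1)$-node with a given word $s_{\ell-1}$. At most $d+1$ heavy $\ell$-nodes lie below it. Given the draws in block $\ell$, the subtrees of different $\ell$-nodes are independent. The law of the last words in each depends only on its word $s_\ell$, and for light nodes it does not depend on that word. It remains to show that the joint law of the words $s_\ell$ at the heavy nodes does not depend on $s_{\ell-1}$.

Group the heavy nodes by the node at which their pattern is drawn. Different groups are independent, so consider one group, with common pattern $S_\ell$. Call slot $i$ *critical* if the paths to two nodes of the group share the node carrying $a_{\ell i}$ but not the node carrying $b_{\ell i}$. The number of distinct paths increases within each critical slot and never exceeds $d+1$. Hence at most $d$ slots are critical.

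Given $S_\ell$, different slots are independent. In a noncritical slot, the letters $a_{\ell i}$ along the paths have the same joint law as the letters $b_{\ell i}$. The law of the letters $s_\ell(i)$ is then the same for all $S_\ell$. In a critical slot this law depends only on whether $i\in S_\ell$.

Thus the law of the words depends on $S_\ell$ through at most $d\le\beta M_\ell$ fixed coordinates. By Lemma 3.1(iii), their distribution does not depend on $s_{\ell-1}$. □

**Proof of Theorem 5.1(i).** Rescaling decisions and costs, we may take $L=R=\rho$ while keeping $\varepsilon/(LR)$ fixed. By (3.2) with $p=k$, we can choose $\delta$ so that $\alpha>2\varepsilon$.

Consider an algorithm using at most $q<(d+2)^k$ scenarios, and fix its internal randomness. A sequence of answers determines the scenarios requested. Its probability is therefore the probability that these fixed scenarios have the prescribed costs. By (5.1) and Lemma 5.1, in the ideal experiment this probability is the same for $s_0=1$ and $s_0=2$. Hence the output has the same law in the two cases.

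In the actual experiment, reveal values of the permutations only when they are needed. At most $Tq$ values are revealed. Each is uniform on some $\Lambda_t$ with fewer than $q$ elements removed, so its law is within $q/K$ of uniform in total variation. The actual and ideal outputs thus differ by at most $Tq^2/K$ in total variation.

For $K>6Tq^2$, the actual output laws for $s_0=1$ and $s_0=2$ are therefore less than $1/3$ apart. A correct algorithm, however, returns a number below $\alpha/2$ with probability at least $2/3$ in the first case and at most $1/3$ in the second. So $Q(T,\varepsilon)\ge(d+2)^k\ge(\beta M)^k$, and (3.1) completes the proof. □

### The upper bound

By scaling, assume $L=R=1$, and run (2.2)–(2.3) with $\gamma=1$. Define
$$h=\sum_{j=0}^k(-1)^{k-j}g^j,\qquad F=\frac1{k+1}\Big(\sum_{j=0}^kf(x^j)+\|Ah\|^2\Big).$$

**Lemma 5.2.** *For every problem in $\mathcal P(T,1,1)$ we have $|F-f^*|\le1/(4k+4)$.*

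**Proof.** By (2.3), $Az^{j+1}=-Aw^j$. Substituting $w^j=z^j-2g^j$ and $w^j=2x^j-z^j$ in turn gives
$$Az^{k+1}=2Ah=-2(k+1)A\bar x^k.$$
Since $\|z^{k+1}-x^*\|\ge\|Az^{k+1}\|=2\|Ah\|$, inequality (2.4) with $y=0$ gives $F-f^*\le1/(4k+4)$. Conversely, $\bar x^k-A\bar x^k$ is feasible and $f$ is $1$-Lipschitz, so
$$f^*\le f(\bar x^k)+\|A\bar x^k\|\le\frac1{k+1}\Big(\sum_{j=0}^kf(x^j)+\|Ah\|\Big)\le F+\frac1{4k+4}.\qquad\square$$

We estimate $F$ by evaluating the iterates recursively, only along the scenarios where they are needed, as in [1, 13]. A direct evaluation of $\|Ah\|^2$ would cost one more factor of $T$. We avoid it by sampling a single stage.

**Proof of Theorem 5.1(ii).** Below, $C_k$ denotes constants depending only on $k$. In each scenario, the maps from $z^j$ to $x^j$, $g^j$ and $w^j$ are nonexpansive, by the firm nonexpansiveness of proximal maps. Also $|g^j|\le1$, since $g^j$ is a subgradient of $\varphi(\cdot,\omega)$. Thus $\|z^{j+1}\|=\|w^j\|\le\|z^j\|+2$, and so $\|w^j\|\le2j+2$.

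Fix an integer $m$. We define randomized procedures $\mathcal S_j(\omega)$ that approximate the iterates up to index $j$ in scenario $\omega$.

**Procedure $\mathcal S_0(\omega)$.** Put $\hat z^0=0$ and compute $\hat x^0,\hat g^0,\hat w^0$ by (2.2) in scenario $\omega$.

**Procedure $\mathcal S_{j+1}(\omega)$.** Run $\mathcal S_j(\omega)$. For each $t$, draw $m$ independent $t$-copies $\omega^{t,i}$ of $\omega$ and run $\mathcal S_j$ independently on each. Put
$$\hat z^{j+1}_t=\frac2m\sum_{i=1}^m\hat w^j_t(\omega^{t,i})-\hat w^j_t(\omega),$$
and compute $\hat x^{j+1},\hat g^{j+1},\hat w^{j+1}$ by (2.2) in scenario $\omega$.

Procedure $\mathcal S_j$ uses at most $(1+mT)^j$ scenarios. For a random $\omega$, let $\Delta_j=\|\hat z^j-z^j\|$. Here and below, norms and the operators $\mathbb E_t$ also average over the internal randomness.

Each $t$-copy has the same law as $\omega$. By Jensen's inequality, replacing $\hat w^j$ with $w^j$ in the last formula changes the result by at most $3\Delta_j$ in norm. The remaining sampling error has mean square at most $(4/m)\sum_t\mathbb E|w_t^j|^2$. Hence
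$$\Delta_{j+1}\le3\Delta_j+\frac{4j+4}{\sqrt m},$$
and $\Delta_j\le C_k/\sqrt m$ for $j\le k$.

Now draw $\omega$, run $\mathcal S_k(\omega)$, and form $\hat h=\sum_j(-1)^{k-j}\hat g^j$. Then $|\hat h|\le k+1$ and $\|\hat h-h\|\le C_k/\sqrt m$. If $\hat h=0$, put $J=0$. Otherwise choose a stage $\tau$ with probability $|\hat h_\tau|^2/|\hat h|^2$, run $\mathcal S_k$ independently on a $\tau$-copy of $\omega$ to obtain $\hat h'$, and put
$$J=|\hat h|^2\,\frac{\langle\hat h_\tau,\hat h'_\tau\rangle}{|\hat h_\tau|^2}.$$
Conditioning on $\omega$ and the first run, we obtain
$$\mathbb EJ=\sum_t\mathbb E\langle\hat h_t,\mathbb E_t\hat h_t\rangle=\|\hat h\|^2-\|A\hat h\|^2,$$
$$\mathbb EJ^2\le\mathbb E\Big[|\hat h|^2\sum_t\mathbb E_t|\hat h_t|^2\Big]\le(k+1)^4.$$
It follows that the mean of
$$\hat F=\frac1{k+1}\Big(\sum_{j=0}^k\varphi(\hat x^j,\omega)+|\hat h|^2-J\Big)$$
is within $C_k/\sqrt m$ of $F$. Its variance is at most $C_k$, because $|\varphi(\hat x^j,\omega)|\le2+|\hat z^j|$.

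Return the average of $m$ independent copies of $\hat F$. By Chebyshev's inequality, it is within $C_k/\sqrt m$ of $F$ with probability at least $2/3$. Choose $m$ so that this is less than $\varepsilon-1/(4k+4)$, and apply Lemma 5.2. This $m$ does not depend on $T$, and at most $2m(1+mT)^k$ scenarios are used. □

## 6 Optimal stopping

Let $Y_t\in[0,1]$ be $\mathcal F_t$-measurable rewards. Maximizing $\mathbb EY_\tau$ over stopping times is the case of (2.1) in which $G(\omega)$ is the unit simplex and $\varphi(x,\omega)=-\sum_tY_t(\omega)x_t$. The value is $\mathbb EU_1$, where
$$U_T=Y_T,\qquad U_t=\max(Y_t,\mathbb E_tU_{t+1})$$
is the least supermartingale dominating $Y$.

We use the iterated additive dual of Chen and Glasserman [2]. Put $W^0\equiv1$. Given a supermartingale $W^k\ge Y$, write its Doob decomposition $W^k=Z^k-B^k$, where $Z^k$ is a martingale and
$$B^k_t=\sum_{s<t}\big(W^k_s-\mathbb E_sW^k_{s+1}\big).$$
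Define
$$W^{k+1}_t=Z^k_t+\mathbb E_t\max_{s\ge t}\big(Y_s-Z^k_s\big).\tag{6.1}$$
This is again a supermartingale dominating $Y$. Convergence of the iteration is proved in [2]. We have not found the following rate, which is independent of the horizon, in the literature.

**Theorem 6.1.** *The process $W^k$ has depth $k$ and satisfies $0\le W^k_t-U_t\le2^{-k}$ for all $t$. The stopping time*
$$\tau_k=\min\{t:Y_t\ge W^k_t-2^{-k}\}$$
*has depth $k$, and $\mathbb EY_{\tau_k}\ge\mathbb EU_1-2^{-k}$.*

**Proof.** Suppose that $Z^k$ has depth $k$. Then $W^{k+1}_t$ has depth $k+1$, and so does
$$\mathbb E_tW^{k+1}_{t+1}=Z_t^k+\mathbb E_t\max_{s>t}(Y_s-Z^k_s).$$
Hence $Z^{k+1}$ has depth $k+1$, which proves the claims about depth.

Suppose that $D=W^k-U$ takes values in $[0,\Delta]$, where $\Delta=2^{-k}$. Fix $t$ and condition on an atom of $\mathcal F_t$. For $s\ge t$, put
$$\zeta_s=D_s+B^k_s-B^k_t=Z^k_s-U_s-B^k_t.$$
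This is a nonnegative submartingale with $\zeta_t=D_t$. Since $Y\le U$, formula (6.1) gives
$$W_t^{k+1}-U_t\le D_t-\mathbb E_t\min_{s\ge t}\zeta_s.\tag{6.2}$$

For $\lambda\ge0$, let $\tau$ be the first $s\ge t$ at which $\zeta_s\le\lambda$, or $s=T$, or $B^k_{s+1}-B^k_t>\lambda$. It is a stopping time because $B^k$ is predictable. We have $B^k_\tau-B^k_t\le\lambda$, so $\zeta_\tau\le\lambda+\Delta$.

If $\zeta_\tau>\lambda$, then $\zeta_s>\lambda$ for all $s\ge t$. Before $\tau$ this holds by definition, and after $\tau$ it holds because $\zeta_s\ge B^k_{\tau+1}-B^k_t>\lambda$. Optional stopping therefore gives
$$D_t\le\mathbb E_t\zeta_\tau\le\lambda+\Delta\,\mathbb P\big(\min_{s\ge t}\zeta_s>\lambda\mid\mathcal F_t\big).$$
Integrating over $\lambda\in[0,D_t]$ yields $\mathbb E_t\min_{s\ge t}\zeta_s\ge D_t^2/(2\Delta)$. By (6.2),
$$0\le W_t^{k+1}-U_t\le D_t-\frac{D_t^2}{2\Delta}\le\frac\Delta2,$$
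and the error bound follows by induction.

Finally, $\tau_k$ occurs no later than the first time at which $Y_t=U_t$, and $U$ is a martingale up to that time. Hence $\mathbb EU_{\tau_k}=\mathbb EU_1$, while $Y_{\tau_k}\ge U_{\tau_k}-2^{-k}$. □

Theorem 6.1 concerns depth only. It makes no claim about the number of samples needed to evaluate (6.1).

## 7 Conclusions

The nesting of conditional expectations sets an exact limit on the improvement of constraint aggregation in stochastic programming. Uniformly over horizons and filtrations, $k$ levels permit a residual of $R/(2k+2)$ and no less, however many constraints are retained. Optimal stopping is exponentially easier in terms of depth.

For Lipschitz problems the same mechanism fixes the number of scenarios needed to estimate the optimal value. Each time the accuracy passes below one of the thresholds $LR/4,\ LR/8,\ LR/12,\dots$, this number gains one factor of $T$.

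Our examples use horizons that are large compared with $k$, and costs or constraints that couple distant stages. We have not determined the order of $Q(T,\varepsilon)$ at the thresholds themselves, or when $\varepsilon$ decreases with $T$.
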